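\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage[hidelinks]{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{observation}[theorem]{Observation}

\newcommand{\Qs}{\mathcal{Q}_{\star}}
\newcommand{\reduction}{\mathfrak{R}}
\newcommand{\dg}[1]{\mathtt{#1}}
\newcommand{\code}[1]{\langle #1\rangle}
\newcommand{\bx}{\mathrm{box}}
\newcommand{\blank}{{\sqcup}}
\newcommand{\lm}{{\vdash}}
\newcommand{\rmk}{{\dashv}}
\newcommand{\Loop}{\mathrm{Loop}}
\newcommand{\Void}{\mathrm{Void}}
\newcommand{\MM}{\mathbb{M}}

\title{One Union Is Enough:\\ Path Query Determinacy Is Undecidable for a Fixed Set of Views}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
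\maketitle

\begin{abstract}
G{\l}uch, Marcinkowski and Ostropolski-Nalewaja proved that query determinacy is undecidable
when the views and the query, all given as input, are finite unions of conjunctive path queries.
Without unions the problem is decidable, by a theorem of Afrati. We show that a single union
already makes it undecidable, and that the views can be fixed. We list eighteen views over seven
letters, namely seventeen paths of length at most four and one union of two paths, for which it is
undecidable whether they determine a given path query. This holds for both finite and
unrestricted determinacy and, with longer paths, over a two-letter alphabet.
\end{abstract}

\section{Introduction}

\paragraph*{Query determinacy problem (QDP).}
The owner of a database publishes the answers to a few queries, called views. Do these answers
reveal the answer to some further query? An optimiser hopes that they do, and an owner with a
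secret hopes that they do not. Both would like to solve the following problem.

\medskip
\noindent\fbox{\parbox{0.97\linewidth}{%
Given a finite set $\mathcal Q$ of views and a query $Q_0$, decide whether $\mathcal Q$
\emph{determines} $Q_0$, that is, whether any two structures which agree on all the views also
agree on $Q_0$.}}
\medskip

\noindent
This is the \emph{unrestricted} version. If only finite structures are compared, we say that
$\mathcal Q$ \emph{finitely determines} $Q_0$.

\subsection{The context}

\paragraph*{QDP for relational queries.}
The problem is undecidable for unions of conjunctive queries \cite{NSV10}, and even for
conjunctive queries \cite{GM15,GM16}. Path queries are a notable exception. A path query is given
by a word, and it returns the endpoints of the paths labelled with this word. Afrati \cite{A11}
proved that it is decidable whether path views determine a path query $w$. Her criterion (see also
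\cite[Fact 10]{KMO22}) is as follows. Join two prefixes of $w$ whenever one extends the other by a
view. Then $w$ is determined if and only if this undirected graph connects the empty prefix
with $w$.

\paragraph*{QDP for unions of paths.}
Determinacy of regular path queries, a problem posed in \cite{CGLV02}, was shown to be undecidable
in \cite{GMO18}. The same authors then proved that finite languages, that is, finite unions of path
queries, suffice \cite{GMO19}. This is the closest earlier result and, to our knowledge, the
strongest published negative result for these queries. Its instances use many unions, in the views
as well as in the query, and both the views and the query grow with the instance being reduced.

On the positive side, Francis \cite{F17} studied a path query and union-of-paths views over a
one-letter alphabet. For each set of such views he gave a bound, and an algorithm deciding
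determinacy of all path queries longer than the bound. So, in his setting, fixing the views always
gives a decidable problem. Decidability can also be recovered by letting regular path queries
return trails or shortest walks in place of endpoints \cite{F26}.

\subsection{Our contribution}

These results leave room for the hope that Afrati's theorem survives if unions are used sparingly,
or if the views are known in advance. We show that it fails even under both restrictions together.

Let $\Sigma=\{c,\dg0,\dg1,\dg2,\dg3,\dg4,\dg5\}$, and call the letters other than $c$
\emph{digits}. Let $\Qs$ consist of the following eighteen views, where $+$ denotes union:
\begin{itemize}
\item[(V1)] $c\dg0,\quad c\dg1,\quad c\dg2,\quad c\dg3,\quad c\dg4,\quad c\dg5$;
\item[(V2)] $\dg0c,\quad \dg5c,\quad \dg1c\dg0c,\quad \dg1c\dg2c,\quad \dg3c\dg0c,\quad
\dg3c\dg4c,\quad \dg5c\dg1c,\quad \dg5c\dg2c,\quad \dg5c\dg3c,\quad \dg5c\dg4c$;
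\item[(V3)] $\dg2c\dg0$;
\item[(V4)] $c\;+\;c\dg0c\dg1c\dg2c\dg3c\dg4c\dg5c$.
\end{itemize}

\begin{theorem}\label{main}
It is undecidable whether $\Qs$ determines a given path query $w\in\Sigma^+$. It is also
undecidable whether $\Qs$ finitely determines $w$.
\end{theorem}

\begin{theorem}\label{binary}
The same holds over a two-letter alphabet, for a fixed set of views consisting of seventeen path
queries and one union of two path queries.
\end{theorem}

The number of unions is optimal, and the union has to be in a view: if all the views are path
queries, then determinacy of any finite union of path queries is decidable
(Observation~\ref{nounion}). Theorem~\ref{binary} also shows that the result of \cite{F17} does not
extend from one letter to two.

\medskip\noindent
\textbf{Remark.} We use the standard semantics of conjunctive queries, in which a path may repeat
vertices. Our counterexamples have cycles, and we make no claim about simple-path semantics.

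\paragraph*{Organization of the paper.}
Section~\ref{relation} compares our method with earlier ones, and Section~\ref{prelim} fixes the
notation. Sections~\ref{source} and~\ref{reduction} define the reduction.
Sections~\ref{guide}--\ref{colours} prove it correct, which gives Theorem~\ref{main}.
Section~\ref{last} proves Theorem~\ref{binary} and Observation~\ref{nounion}.

\section{How this paper relates to \texorpdfstring{\cite{GMO19}}{[GMO19]}}\label{relation}

We take three things from \cite{GMO19} and its predecessors. The first is the representation of a
pair of databases as one red-green structure, which goes back to \cite{GM15}. The second is the use
of recursive inseparability to treat both versions of the problem at once. The third is the idea of
joining every vertex of a large computation to two hubs, so that a query of bounded length can
inspect all of it. Our labels $X$ and $Y$ play the part of their $x$ and $y$.

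Two other resources of \cite{GMO19} are no longer available. One is the union in $Q_0$, which lists
many forbidden patterns between the same two vertices. Our query is a single word. Its main part is
a concatenation $C_0C_1\cdots C_{m-1}$ in which each factor can be rewritten into the next. If we
rewrite all the factors at the same time, create one at the left end and remove one at the right
end, we obtain the same word again, with everything shifted by one place. Repeating this brings a
single pair of vertices into every position of the query. So one word does the work of a list.

The other is the choice of a separate union for each rewriting rule. Our only union inserts or
deletes one fixed word. Contextual insertions and deletions are known to simulate Turing machines
on words \cite{KT96}. We need a simulation which works in a graph, where an old path stays in place
after it has been rewritten, and we construct one directly. The rules of the machine are written
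into the query, which is why the views can be fixed.

Two further ingredients come from the theory of path views \cite{A11,KMO22}. The charges of
Section~\ref{principles} move along the edges of Afrati's graph of prefixes. The cyclic cover of
Section~\ref{colours} adapts the twisted pair of paths used there as a counterexample.

\section{Preliminaries and notations}\label{prelim}

\paragraph*{Structures and queries.}
A \emph{structure} is a directed graph whose edges are labelled with letters. For a word $z$ we
write $z(x,y)$ if some path from $x$ to $y$ spells $z$. For the empty word $\varepsilon$ this means
$x=y$. A finite language $Q$ is the query which holds at $(x,y)$ when $z(x,y)$ for some $z\in Q$.
The words in views and in queries are nonempty. Composition of relations is denoted by $\circ$ and
is read from left to right.

\paragraph*{Red-green structures.}
In a red-green structure each edge also has a colour. We write $G(Q)$ and $R(Q)$ for $Q$ evaluated
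on the green and on the red edges. A \emph{counterexample} for $\mathcal Q$ and $Q_0$ is a red-green
structure with vertices $a,b$ such that the relations $G(Q)$ and $R(Q)$ are equal for every
$Q\in\mathcal Q$, while $G(Q_0)(a,b)$ holds and $R(Q_0)(a,b)$ fails. Reading the two colours as the
two databases gives the following fact, used also in \cite{GMO19}.

\begin{lemma}\label{redgreen}
$\mathcal Q$ determines $Q_0$ if and only if there is no counterexample. It finitely determines
$Q_0$ if and only if there is no finite counterexample.
\end{lemma}

\section{Source of undecidability}\label{source}

A \emph{machine} $\phi$ is a deterministic Turing machine with one tape, infinite to the right. It
starts at the left end of a tape filled with blanks $\blank$, and never tries to leave the tape. It
\emph{rejects} by entering a rejecting state. It \emph{accepts} by entering a state in which it
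moves right forever, writing a symbol $\top$ which it never writes otherwise. Accepting and
rejecting machines are \emph{recursively inseparable}: no decidable set contains all the former and
none of the latter \cite{R87}.

\begin{lemma}\label{mainlemma}
There is a computable function $\reduction$ from machines to $\Sigma^+$ such that:
\begin{itemize}
\item[(i)] if $\phi$ accepts, then $\Qs$ determines $\reduction(\phi)$;
\item[(ii)] if $\phi$ rejects, then $\Qs$ does not finitely determine $\reduction(\phi)$.
\end{itemize}
\end{lemma}

Determinacy implies finite determinacy. So an algorithm for either problem in Theorem~\ref{main},
composed with $\reduction$, would separate accepting from rejecting machines. Hence
Lemma~\ref{mainlemma} implies the theorem. From now on $\phi$ is fixed.

\paragraph*{Rows.}
We present the computation of $\phi$ in a form in which short fragments die out. A \emph{content}
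is a tape symbol, or a pair of a state and a tape symbol, which represents the head. Let
$f(\alpha,\beta,\gamma)$ be the next content of a tape square with content $\beta$ and neighbours
$\alpha,\gamma$. It equals $\beta$ if none of the three carries the head. Where the machine does
not prescribe a value, choose any content.

Let $\Gamma$ consist of the contents, two \emph{markers} $\lm,\rmk$ and a symbol $\dagger$. The
symbol $\dagger$ and the contents with the rejecting state are \emph{bad}. For contents
$\alpha,\beta,\gamma,\delta$ which are not bad put
\begin{align*}
g(\alpha\beta\gamma\delta)&=f(\beta,\gamma,\delta),\\
g(\lm\beta\gamma\delta)&=\lm\, f(\blank,\beta,\gamma)\,f(\beta,\gamma,\delta),\\
g(\alpha\beta\gamma\rmk)&=f(\beta,\gamma,\blank)\,f(\gamma,\blank,\blank)\,\rmk,
\end{align*}
and let $g$ have the value $\dagger$ on all other words in $\Gamma^4$. A \emph{row} is a nonempty
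word $\gamma_1\cdots\gamma_n$ over $\Gamma$. If $n\ge4$, its \emph{successor} is the concatenation
of the words $g(\gamma_{i-3}\gamma_{i-2}\gamma_{i-1}\gamma_i)$ for $i=4,\dots,n$. The \emph{run} of
a row consists of the row and its iterated successors. Let $r_0,r_1,\dots$ be the run of
$r_0=\lm\,(s_0,\blank)\,\blank\blank\blank\,\rmk$, where $s_0$ is the initial state.

\begin{lemma}\label{rows}
\leavevmode
\begin{itemize}
\item[(a)] The run of a row with at most one occurrence of a marker has strictly decreasing lengths.
\item[(b)] If $\phi$ accepts, then each $r_t$ exists, has length $t+6$ and has markers only at its
two ends. For all large $t$ it has the factor $\top^9$.
\item[(c)] If $\phi$ rejects, then the run of $r_0$ is finite and does not contain $\top$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) At most one window has an image of length three. So the successor has length at most
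$(n-3)+2$, and at most one marker.

(b) Until a bad symbol appears, $r_t$ consists of the first $t+4$ squares of the configuration at
time $t$, placed between the markers.

(c) Some $r_t$ contains the rejecting state. All windows containing it yield $\dagger$, so later
rows have no head and $\top$ is never written. Consider a row with both markers whose leftmost bad
symbol is at position $i$. If $i\ge5$, the successor has $\dagger$ at position $i-1$. If $i\le4$,
the successor has no $\lm$. So a marker is eventually lost, and (a) applies.
\end{proof}

\section{The function \texorpdfstring{$\reduction$}{R}}\label{reduction}

We first translate $\phi$ into a set of insertions and deletions, called the script. Then we write
the script down as one word over $\Sigma$.

\subsection{The script}

A \emph{seed} is one of the following pairs of a row and a \emph{phase} in $\mathbb Z_5$:
\begin{itemize}
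\item the \emph{input} $(r_0,0)$;
\item the \emph{decoy} $(\blank^3\top^6,0)$;
\item the \emph{samples} $(r,t)$, where $r\in\Gamma^5$ has at most one occurrence of a marker and
$t\in\mathbb Z_5$.
\end{itemize}
Take new symbols $A^t_\gamma,B^t_\gamma$ for $\gamma\in\Gamma$ and $t\in\mathbb Z_5$. For a row
$r=\gamma_1\cdots\gamma_n$ let
\[
r^{(t)}=A^t_{\gamma_1}B^t_{\gamma_1}\cdots A^t_{\gamma_n}B^t_{\gamma_n}.
\]
Let $W$ be the concatenation of the words $r^{(t)}$ over all seeds $(r,t)$, with two
\emph{separators} between consecutive words and two at each end. All the separators are distinct
new symbols. The set $\Lambda$ of \emph{labels} consists of the symbols $A^t_\gamma,B^t_\gamma$, the
separators, and three more symbols $X,Y,Z$.

A \emph{step} is a triple $(p,\lambda,q)\in\Lambda^*\times\Lambda\times\Lambda^*$, declared to be
either an \emph{insertion}, leading from $pq$ to $p\lambda q$, or a \emph{deletion}, leading from
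$p\lambda q$ to $pq$. A step applies to a whole word, not to a factor. The \emph{script} consists of
the following steps.
\begin{itemize}
\item[(S1)] Starting from $\varepsilon$, build $ZWZ$ by inserting one letter at a time at the front.
Then insert $X$ and then $Y$, to obtain $ZXWYZ$.
\item[(S2)] For each sample $(\gamma_1\cdots\gamma_5,t)$, perform the following \emph{routine},
starting from $ZX(\gamma_1\cdots\gamma_5)^{(t)}YZ$. Insert the letters of
$g(\gamma_1\cdots\gamma_4)^{(t+1)}$, from left to right, between the two letters of the fourth
pair. In the same way insert $g(\gamma_2\cdots\gamma_5)^{(t+1)}$ inside the fifth pair. Delete the
$B$ of the fourth pair, and then the $A$ of the fifth pair.
\item[(S3)] The \emph{trap}: in $ZX(\top^6)^{(0)}YZ$, insert $A^1_{\blank}$ inside the first pair.
\item[(S4)] \emph{Trimming}. Call $\omega$ a \emph{core} if it is a nonempty factor of a word
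$\omega'$ such that $ZX\omega'YZ$ occurs in (S1)--(S3). For each core $\omega$ there are two steps
from $ZX\omega YZ$: delete the first letter of $\omega$, and delete its last letter.
\item[(S5)] The deletions $ZXYZ\to ZXZ\to ZX\to Z\to\varepsilon$.
\end{itemize}
The starting words of (S2) and (S3) can be reached from $ZXWYZ$ by trimming, and every core can be
trimmed away. So each step lies on a sequence of steps from $\varepsilon$ to $\varepsilon$. By
concatenating such sequences we compute the \emph{tour}: a sequence of steps of the script which
leads from $\varepsilon$ to $\varepsilon$ and uses each of them at least once.

We use an extra symbol $\$$ to mark the end of a word. For a step $(p,\lambda,q)$ we always write
$q\$=\mu q'$, where $\mu$ is one symbol, called the \emph{follower} of the step.

\subsection{The query}

For a word of digits $\xi=d_1\cdots d_n$ let $\overline\xi=cd_1\cdots cd_n$. Put $\rho=\dg{012345}$,
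so that (V4) is $c+\overline\rho c$.

\begin{definition}
A \emph{list} is a possibly empty concatenation of boxes. A \emph{box} is a word
$\dg0\,\xi_1\,\dg1\,\xi_2\,\dg2\,\xi_3\,\dg3\,\xi_4\,\dg4\,\xi_5\,\dg5$ in which each $\xi_i$ is a
list, said to be in \emph{slot} $i$. The box $\rho$ is called \emph{bare}. A \emph{segment} is a
nonempty list, or a list followed by $\dg5$.
\end{definition}

\begin{definition}
A position of a segment is \emph{closed} if it ends a factor $\dg{012}$ or $\dg{234}$, and
\emph{open} otherwise. A \emph{move} changes a segment by inserting $\rho$ immediately before an
open position, or by deleting an occurrence of $\rho$ which is followed by some position.
\end{definition}

So a box may be put in an empty slot $2$ or $4$ only when the preceding slot is nonempty. A segment
begins with $\dg0$ or $\dg5$. Hence its open positions remain open in every segment of which it is
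a factor.

Identify the labels with distinct strings over $\{2,4\}$, all of the same \emph{odd} length $\ell$,
in such a way that $A^1_\top$ begins with $2$ and $A^1_\blank$ begins with $4$. Let
$\bx(\varepsilon)=\rho$. Let $\bx(i\sigma)$ be the box with $\bx(\sigma)$ in slot $i$ and with all
other slots empty. Put $\code\lambda=\bx(\lambda)$ for $\lambda\in\Lambda$ and $\code\$=\dg5$, and
extend $\code\cdot$ to words by concatenation.

Each step $(p,\lambda,q)$ with follower $\mu$ has a \emph{program}. This is a sequence of segments
$\theta_0,\theta_1,\dots$, each obtained from the previous one by a move.
\begin{itemize}
\item For an insertion, the program leads from $\code\mu$ to $\code{\lambda\mu}$. First insert a
bare box at the front, and call it current. Then make three moves for each successive symbol $i$ of
$\lambda$. Put a bare box, called a \emph{flag}, in slot $i-1$ of the current box. Put a bare box in
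its slot $i$. Delete the flag. After these moves the new box in slot $i$ becomes current.
\item For a deletion, the program leads from $\code{\lambda\mu}$ to $\code\mu$. It deletes the
nested boxes of $\code\lambda$, starting with the innermost.
\end{itemize}
The numbers of moves are $1+3\ell$ and $1+\ell$, and both are even.

Replace each step of the tour with the sequence of boxes
$\dg{01234}\,\code p\,\theta_i\,\code{q'}$, for $i=0,1,\dots$, and identify the last box of each
step with the first box of the next. We obtain boxes
\[
C_0=\rho,\ C_1,\ \dots,\ C_m=\rho,
\]
called \emph{cells}. Each is obtained from the previous one by a move. Every program starts at an
even index, and $m$ is even. Finally, define
\[
D=\rho\;C_0C_1\cdots C_{m-1}\;\rho\rho,
\qquad\qquad
w=\reduction(\phi)=\overline{\rho\rho\rho D}\;c .
\]

\section{Structure of the proof of Lemma~\ref{mainlemma}}\label{guide}

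In Sections~\ref{principles}--\ref{stage2} we study an arbitrary counterexample $\MM$ for $\Qs$ and
$w$, finite or not, with its vertices $a,b$. Section~\ref{principles} gives three principles for
recolouring its paths. In Stage~I we find two vertices between which every cell has a forbidden
colouring. In Stage~II we deduce that the script is carried out between these vertices, and that a
situation called a clash never occurs. In Stage~III we show that a clash does occur if $\phi$
accepts. This proves claim (i).

For claim (ii), Section~\ref{graph} turns the runs of the seeds into a finite graph, and
Section~\ref{colours} turns this graph into a finite counterexample.

\section{Principles of recolouring}\label{principles}

Consider a path of $\MM$ spelling $\overline\xi$, for a segment $\xi=d_1\cdots d_n$. Position $i$
corresponds to two edges, labelled $c$ and $d_i$. Its \emph{charge} is $1$ if they are red and
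green, in this order, $-1$ if they are green and red, and $0$ if they have the same colour.

An assignment of charges to $\xi$ defines a relation: the pairs of vertices joined by a path with
these charges. By (V1), we may choose the colour of each uncharged position as we wish. Here and
below, recolouring a subpath keeps its endpoints but may change its other vertices.

Positions $i<j$ are \emph{linked} if
\[
d_i\cdots d_{j-1}\in\{\dg0,\ \dg5,\ \dg{10},\ \dg{12},\ \dg{30},\ \dg{34},\ \dg{51},\ \dg{52},\
\dg{53},\ \dg{54}\}.
\]
Then $d_ic\cdots d_{j-1}c$ is a view from (V2). Suppose that no position strictly between $i$ and
$j$ is charged. Changing the colour of this view shows that, for $k=\pm1$, the following changes of
the charges at $(i,j)$ preserve the relation:
\begin{equation}\label{link}
(k,0)\leftrightarrow(0,k),\qquad\qquad (0,0)\leftrightarrow(k,-k).
\end{equation}

\begin{lemma}[\textbf{Principle I}]
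Let $k=\pm1$. All the assignments which put charge $k$ on one open position of a segment $\xi$, and
$0$ elsewhere, define the same relation.
\end{lemma}

\begin{proof}
By \eqref{link}, it suffices to connect all the open positions by links. Call a position
\emph{firm} if its digit is $\dg0,\dg1,\dg3$ or $\dg5$. The last position is firm. The digits
$\dg0,\dg2,\dg4$ are always followed by a firm position, $\dg1$ is followed by $\dg0$ or $\dg2$, and
$\dg3$ is followed by $\dg0$ or $\dg4$. So each firm position other than the last is linked to a
later firm position, through one of $\dg0,\dg{10},\dg{12},\dg{30},\dg{34},\dg5,\dg{52},\dg{54}$. An
open position with digit $\dg2$ or $\dg4$ is preceded by $\dg5$, $\dg{51}$ or $\dg{53}$, so it is
linked to a firm one.
\end{proof}

We denote this relation by $[\xi]_k$. The relation of the assignment with no charges is $[\xi]_0$.
Subscripts of this kind always belong to $\{-1,0,1\}$.

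\begin{lemma}[\textbf{Principle II}]
If $\xi_1,\dots,\xi_n$ are nonempty lists and $k=k_1+\dots+k_n\in\{-1,0,1\}$, then
$[\xi_1]_{k_1}\circ\dots\circ[\xi_n]_{k_n}=[\xi_1\cdots\xi_n]_k$.
\end{lemma}

\begin{proof}
Let $n=2$. If one of the charges is $0$, the claim follows from Principle~I. Otherwise $k_2=-k_1$.
Put the charges on the last position of $\xi_1$ and on the first position of $\xi_2$. These are
linked through $\dg5$, so the charges cancel by \eqref{link}. If $n>2$, the $k_i$ are neither all
$1$ nor all $-1$. So we can merge two neighbouring factors and use induction.
\end{proof}

The last principle says that a charge can be changed by one, possibly at the price of a move.

\begin{lemma}[\textbf{Principle III}]
If a move leads from $\xi$ to $\xi'$ and $|k-k'|=1$, then
$[\xi]_k\subseteq[\xi]_{k'}\cup[\xi']_{k'}$.
\end{lemma}

\begin{proof}
Let $E$ be the union of the identity relation and $[\rho]_0$. By (V1) and (V4) we have
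$E\circ G(c)=E\circ R(c)$. For a digit $d$, let $d_k$ be the relation of $cd$ with charge $k$.
Composing the equality with $G(d)$ and with $R(d)$ gives
\begin{equation}\label{twist}
E\circ d_{-1}=E\circ d_0=E\circ d_1 .
\end{equation}
Let $j$ be the position before which $\rho$ is inserted or deleted. It is open in $\xi$: by
definition for an insertion, and because it follows $\dg5$ for a deletion. Put the charge $k$ on $j$
and use \eqref{twist} to change it to $k'$. This proves the claim if $k'=0$ or if $j$ is open in
$\xi'$.

In the remaining case $k=0$, and the deleted $\rho$ directly follows a digit
$e\in\{\dg1,\dg3\}$. Use \eqref{link} to create charge $k'$ on the last position of this $\rho$ and
charge $-k'$ on $j$. Move the first charge left to $e$, along the links $\dg{34}$, $\dg{12}$ and
$e\dg0$. Then use \eqref{twist} to change the charge of $j$ to $0$. Only the charge $k'$ on $e$
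remains, and this position is open in both segments.
\end{proof}

\section{Stage I: one pair of vertices visits every cell}\label{stage1}

On a green path spelling $w$ from $a$ to $b$, let $a'$ be the vertex reached after
$\overline{\rho\rho\rho}$, and let $b'$ be the vertex before the last edge. Then $[D]_0(a',b')$.

\begin{lemma}\label{both}
Neither $[D]_1(a',b')$ nor $[D]_{-1}(a',b')$ holds.
\end{lemma}

\begin{proof}
First, $[\rho\rho\rho D]_1(a,b')$ fails. Otherwise we could put the charge on the last position,
colour the other positions red, and append the green $c$-edge to $b$. The resulting path is red
except for its suffix $\dg5c$, which is a view. This would give $R(w)(a,b)$. By Principle~II,
$[D]_1(a',b')$ fails too.

Now cut the green path from $a$ to $a'$ into pieces $\overline\rho$ and $\overline{\rho\rho}$. By the
previous paragraph and Principle~II, neither piece can be replaced with a path spelling the same
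word and having a single charge $1$ on an open position. Apply Principle~III to the moves
$\rho\to\rho\rho$ and $\rho\rho\to\rho$. We get $(a,a')\in[\rho\rho]_1\circ[\rho]_1$. So
$[D]_{-1}(a',b')$ would also imply $[\rho\rho\rho D]_1(a,b')$, by Principle~II.
\end{proof}

\begin{lemma}\label{belt}
There are vertices $x_*,y_*$ with $[\rho]_0(x_*,y_*)$ such that, for $0\le j\le m$,
\[
[C_j]_1(x_*,y_*)\text{ fails if $j$ is even},\qquad [C_j]_0(x_*,y_*)\text{ fails if $j$ is odd}.
\]
\end{lemma}

\begin{proof}
Cut $D$ into the $m+2$ pieces $D_{-1}=\rho$, $D_i=C_i$ for $0\le i<m$, and $D_m=\rho\rho$. A
\emph{parse} consists of vertices $a'=v_{-1},v_0,\dots,v_{m+1}=b'$ and charges $k_{-1},\dots,k_m$
with sum $0$, such that $[D_i]_{k_i}(v_i,v_{i+1})$ for all $i$. By Principle~II and
Lemma~\ref{both}, in every parse
\begin{equation}\label{rigid}
[D_i]_k(v_i,v_{i+1})\text{ fails whenever }|k-k_i|=1.
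\end{equation}

We show how to shift a parse. It has an even number of nonzero charges. Since $m$ is even, it also
has an even number of zero charges. Define $k'_i=0$ if $k_i\neq0$. Among the other indices, give
half the value $k'_i=1$ and half the value $k'_i=-1$, using opposite values for $m-1$ and $m$ if
both are among them. By Principle~III and \eqref{rigid},
\[
[\rho\rho]_{k'_{-1}}(v_{-1},v_0),\qquad
[C_{i+1}]_{k'_i}(v_i,v_{i+1})\ \ (0\le i<m),\qquad
[\rho]_{k'_m}(v_m,v_{m+1}).
\]
Use Principle~II to split the first piece as $[\rho]_{k'_{-1}}\circ[C_0]_0$, and to merge the last
two pieces into $[\rho\rho]_{k'_{m-1}+k'_m}$. The result is again a parse. For $0\le i<m-1$, the
pair which carried $C_i$ with charge $k_i$ now carries $C_{i+1}$ with charge $k'_i$.

Start with the parse given by the green path, and let $(x_*,y_*)$ be the pair carrying $C_0$. After
$j<m$ shifts it carries $C_j$, with charge $0$ if $j$ is even and $\pm1$ if $j$ is odd. So the claim
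follows from \eqref{rigid}. The case $j=m$ is the same as $j=0$.
\end{proof}

\section{Stage II: the script is obeyed}\label{stage2}

\begin{definition}
Let $\mathbb H$ be a structure over $\Lambda\cup\{\$\}$ with distinguished vertices $h,h'$. A pair
$(u,v)$ is \emph{exposed} to a step $(p,\lambda,q)$, where $q\$=\mu q'$, if $p(h,u)$ and
$q'(v,h')$. We say that $\mathbb H$ \emph{obeys the script} if $\$(h,h')$ and, for each step of the
script and each pair $(u,v)$ exposed to it,
\[
\mu(u,v)\Rightarrow\lambda\mu(u,v)\ \text{ for an insertion},\qquad
\lambda\mu(u,v)\Rightarrow\mu(u,v)\ \text{ for a deletion}.
\]
A \emph{clash} is an edge $\mu(u,v)$ such that $(u,v)$ is exposed to two insertions of the script
with follower $\mu$, one inserting $A^1_\top$ and the other inserting $A^1_\blank$.
\end{definition}

\begin{lemma}\label{obey}
If there is a counterexample for $\Qs$ and $w$, then some structure obeys the script and has no
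clash.
\end{lemma}

\begin{proof}
Let $\mathbb H$ have the vertices of $\MM$, and interpret each $\mu\in\Lambda\cup\{\$\}$ as
$[\code\mu]_0$. On a path witnessing $[\rho]_0(x_*,y_*)$, let $h$ be the vertex reached after
$\overline{\dg{01234}}$. Put $h'=y_*$. Then $\$(h,h')$.

Let $(u,v)$ be exposed to a step with program $\theta_0,\theta_1,\dots$. For some even $j$ we have
$C_{j+i}=\dg{01234}\,\code p\,\theta_i\,\code{q'}$ for all $i$. So $[\theta_i]_k(u,v)$ implies
$[C_{j+i}]_k(x_*,y_*)$. By Lemma~\ref{belt},
\begin{equation}\label{forbid}
[\theta_i]_1(u,v)\text{ fails for even }i,\qquad [\theta_i]_0(u,v)\text{ fails for odd }i.
\end{equation}
If $[\theta_0]_0(u,v)$, then Principle~III and \eqref{forbid} give $[\theta_1]_1(u,v)$, then
$[\theta_2]_0(u,v)$, and so on. Thus $[\theta_i]_0(u,v)$ holds for all even $i$. This includes the
last segment of the program, so $\mathbb H$ obeys the script.

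Suppose that $\mu(u,v)$ is a clash. The program inserting $A^1_\top$ after four moves, and the
program inserting $A^1_\blank$ after two moves, reach respectively
\[
\theta=\dg{01}\,\rho\,\dg{2345}\,\code\mu
\qquad\text{and}\qquad
\eta=\dg{012}\,\rho\,\dg{345}\,\code\mu .
\]
By the previous paragraph $[\theta]_0(u,v)$ holds, while $[\theta]_1(u,v)$ and $[\eta]_1(u,v)$ fail.

Take a green path spelling $\overline\theta$ from $u$ to $v$. Apply (V4) to its subpath
$\overline\rho c$ just before the displayed digit $\dg2$, and to its $c$-edge just after this digit.
Each has a parallel red path spelling one of the two words of (V4). If either red path spelt the
same word as the green one, we would have $[\theta]_1(u,v)$. So both spell the other word, and $u$
is joined to $v$ by a path
\[
G(c\dg0c\dg1)\;R(c)\;G(\dg2)\;R(\overline\rho c)\;G(\dg3c\dg4c\dg5\,\overline{\code\mu}).
\]
Use (V1) to make the prefix $c\dg0$ of $\overline\rho$ green. Then use (V3) to make $\dg2c\dg0$ red.
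The only remaining charge is $1$, on the displayed digit $\dg3$. So $[\eta]_1(u,v)$, a
contradiction.
\end{proof}

\section{Stage III: acceptance produces a clash}\label{stage3}

\begin{lemma}\label{clash}
If $\phi$ accepts, then every structure which obeys the script has a clash.
\end{lemma}

\begin{proof}
If a step leads from $z$ to $z'$, we can \emph{perform} it on any path from $h$ to $h'$ spelling
$z\$$. This replaces one edge with two, or two edges with one, and keeps the rest of the path.

Performing (S1) gives a path spelling $ZXWYZ\$$. Let $e$ and $e'$ be its vertices after $X$ and
after $Y$. From now on we keep its parts before $e$ and after $e'$ fixed. Call an edge
$\lambda(u,v)$ \emph{anchored} if $\lambda(e,v)$ and $Y(v,e')$. We use two observations.
\begin{itemize}
\item If a path from $e$ to $e'$ spells $\omega Y$ for a core $\omega$, then all its edges spelling
$\omega$ are anchored. Indeed, trimming from the left gives the edges from $e$, and trimming from
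the right gives the edges to $e'$.
\item A nonempty path of anchored edges can be \emph{framed}: replace its first edge with the
corresponding edge from $e$, and append a $Y$-edge to $e'$.
\end{itemize}

We claim that for each $t$ some path of anchored edges spells $r_t^{(t)}$, where the phase is taken
modulo $5$. For $t=0$ this is a factor of $W$. Suppose that we have such a path for
$r_t=\gamma_1\cdots\gamma_n$. By Lemma~\ref{rows}(b), each factor of $r_t$ of length five is a
sample in every phase. For $4\le i\le n$ we construct a path $\pi_i$ spelling
$g(\gamma_{i-3}\cdots\gamma_i)^{(t+1)}B^t_{\gamma_i}$, with the same endpoints as the $B$-edge of
the $i$-th pair.

Frame the first five pairs and perform their routine. Its insertions produce $\pi_4$ and $\pi_5$.
For $i=6,\dots,n$, frame the pairs $i-4,\dots,i$, and replace the $B$-edge of pair $i-1$ with
$\pi_{i-1}$. This path spells the word which their routine reaches after its first group of
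insertions. Perform the rest of the routine, which produces $\pi_i$. All edges of all the $\pi_i$
are anchored, by the first observation.

For each $i\ge5$, the two deletions of the routine act on the last edge of $\pi_{i-1}$, the $A$-edge
of pair $i$ and the first edge of $\pi_i$. They replace these three edges with one. The new edge has
the label and the head of the first edge of $\pi_i$, so it is anchored. These new edges join the
remaining parts of $\pi_4,\dots,\pi_n$ into one path. Without its last edge, this path spells
$r_{t+1}^{(t+1)}$. The claim is proved.

By Lemma~\ref{rows}(b) there is a $t$ divisible by $5$ such that $r_t$ has the factor $\top^9$.
Consider the $B$-edge of the fourth of these nine pairs. Framing pairs $1,\dots,5$ exposes its
endpoints to the first step of the routine of $(\top^5,0)$, which inserts $A^1_\top$. Framing pairs
$4,\dots,9$ exposes them to the trap, which inserts $A^1_\blank$. Both steps have follower
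$B^0_\top$, so this edge is a clash.
\end{proof}

Lemmas~\ref{redgreen}, \ref{obey} and~\ref{clash} prove Lemma~\ref{mainlemma}(i).

\section{The graph of a rejecting computation}\label{graph}

From now on $\phi$ rejects. In this section labels are placed on vertices.

A \emph{network} is a finite directed graph with a source $\iota$, which has no incoming arcs, a
sink $o$, which has no outgoing arcs, and an arc $\iota\to o$. Its other vertices are \emph{inner}.
A \emph{midpoint} of an arc $x\to y$ is a vertex $v$ with $x\to v\to y$. Suppose that each inner
vertex has at most one label from $\Lambda$. A path from $\iota$ to $o$ \emph{fits} a step
$(p,\lambda,q)$ \emph{at} $v$ if its inner vertices are, in order, vertices spelling $p$, the vertex
$v$, and vertices spelling $q$. Nothing is required of the label of $v$.

\begin{lemma}\label{network}
There is a network $\mathbb N$, with at most one label on each inner vertex, such that:
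\begin{itemize}
\item[(N1)] every arc has a midpoint;
\item[(N2)] if a path fits a step $(p,\lambda,q)$ of the script at $v$, then there is an arc from
the vertex before $v$ to the vertex after $v$; if the step is an insertion, then moreover $v$ has
label $\lambda$.
\end{itemize}
\end{lemma}

\begin{proof}
It suffices to find a network satisfying (N2) and the following weakening of (N1).
\begin{itemize}
\item[(N1$'$)] If a path from $\iota$ to $o$ spells $pq$, for an insertion $(p,\lambda,q)$ of the
script, then its arc between $p$ and $q$ has a midpoint.
\end{itemize}
Indeed, for each arc $x\to y$ without a midpoint we can then add an unlabelled vertex $v$ with arcs
$x\to v$, $v\to v$ and $v\to y$. This ensures (N1). Such a vertex can occur on a fitting path only
in the distinguished place, between $x$ and $y$. By (N1$'$) the step is then a deletion, so (N2)
still holds.

\medskip\noindent\emph{Construction.}
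By Lemma~\ref{rows}, the runs of all seeds are finite. A \emph{site} is a position in a row of one
of these runs, the runs being taken disjoint. A site in the $j$-th successor of a seed $(r,t)$ has
phase $t+j$. The \emph{children} of a site at position $i\ge4$ are the sites of the next row which
spell $g(\gamma_{i-3}\cdots\gamma_i)$. For a site $\nu$ with symbol $\gamma$ and phase $t$, take
two \emph{site vertices} $A_\nu,B_\nu$, labelled $A^t_\gamma,B^t_\gamma$. Add arcs of six types.
\begin{center}
\begin{tabular}{cllr}
type & arc & condition & change of phase\\\hline
$\tau_1$ & $A_\nu\to B_\nu$ & & $0$\\
$\tau_2$ & $B_\nu\to A_{\nu'}$ & $\nu'$ is the right neighbour of $\nu$ & $0$\\
$\tau_3$ & $A_\nu\to A_{\nu'}$ & $\nu'$ is the first child of $\nu$ & $+1$\\
$\tau_4$ & $A_\nu\to B_{\nu'}$ & $\nu'$ is the parent of $\nu$ & $-1$\\
$\tau_5$ & $B_\nu\to B_{\nu'}$ & $\nu'$ is the parent of $\nu$ & $-1$\\
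$\tau_6$ & $B_\nu\to A_{\nu'}$ & $\nu$ is the last child of the left neighbour of $\nu'$ & $-1$
\end{tabular}
\end{center}
Add $\iota$, $o$, and one vertex for each separator and for each of $X,Y,Z$. The separators and the
vertices of the initial rows form a sequence $u_1,\dots,u_n$ spelling $W$. Put $u_0=u_{n+1}=Z$ and
$u_{n+2}=o$. Add the following arcs:
\begin{itemize}
\item $u_{i-1}\to u_i$ and $\iota\to u_i$, for $1\le i\le n+2$;
\item $X\to v$ and $v\to Y$, for each separator or site vertex $v$;
\item $Z\to X$, $X\to Y$, $Y\to Z$, $X\to Z$ and $X\to o$.
\end{itemize}
This adds no new arc between two site vertices. We now check (N1$'$) and (N2).

\medskip\noindent\emph{Steps (S4) and (S5).}
These are deletions, and the arcs which they require were added explicitly.

\medskip\noindent\emph{Steps (S1).}
A predecessor of $u_i$ other than $u_{i-1}$ is $\iota$, $X$, $Y$, or a vertex of the second row of
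the run containing $u_i$. None of these has the label of $u_{i-1}$, and none is a successor of
$\iota$. So a suffix of $ZWZ$ can be spelt on the way to $o$ only by the corresponding vertices
$u_i,\dots,u_{n+1}$, and $u_{i-1}$ is the only midpoint of $\iota\to u_i$. This handles the
insertions at the front. The other two insertions concern the arcs $Z\to u_1$ and $u_n\to Z$, since
their endpoints have unique labels. The only midpoints of these arcs are $X$ and $Y$, respectively.

\medskip\noindent\emph{Steps (S2).}
Let $x$ be the last vertex spelling $p$, and $y$ the first vertex spelling $q$. Both are site
vertices. As separators come in pairs, a path of length two between them uses only site vertices.

The labels at the ends of an arc between site vertices determine its type, and each vertex has at
most one outgoing arc of each type. So the part of $p$ after $ZX$ can be spelt in at most one way
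from a given vertex. This path visits consecutive sites carrying the first four symbols of the
sample. The fourth site therefore has exactly the children which the routine inserts. The path then
visits these children, the $B$-vertex of the fourth site, the fifth site and its children, as far
as $p$ extends.

The following table lists the cases which arise. Its last column is obtained by composing the six
types in pairs. Two arcs change the phase by a number between $-2$ and $2$, and these numbers are
distinct modulo~$5$.
\begin{center}
\begin{tabular}{lccrcl}
step & $x$ & $y$ & change of phase & arc & paths of length two\\\hline
insert $A$ of a first child & $A$ & $B$ & $0$ & $\tau_1$ & $\tau_3\tau_4$\\
insert $B$ of a child & $A$ & $B$ & $-1$ & $\tau_4$ & $\tau_1\tau_5$\\
insert $A$ of a later child & $B$ & $B$ & $-1$ & $\tau_5$ & $\tau_2\tau_4$, $\tau_6\tau_1$\\
first deletion & $B$ & $A$ & $-1$ & $\tau_6$ & $\tau_5\tau_2$\\
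second deletion & $B$ & $A$ & $0$ & $\tau_2$ & $\tau_6\tau_3$
\end{tabular}
\end{center}
In the third line $x$ does not belong to a last child, so $\tau_6\tau_1$ is impossible. Thus, in
each of the first three lines, exactly one arc and exactly one path of the listed types leave $x$.
Both end at $B_\nu$, where $\nu$ is the site whose children are being inserted. The path goes
through the next vertex of these children, which has the inserted label. In the last two lines $x$
belongs to a last child. Whenever the listed path exists, the listed arc has the same endpoints, by
the definitions of $\tau_6$ and $\tau_2$.

\medskip\noindent\emph{Step (S3).}
The first line of the table applies. So $x=A_\nu$ and $y=B_\nu$ for one site $\nu$, and the word $q$
shows that $\nu$ begins a factor $\top^6$ of its row. By Lemma~\ref{rows}, the run of the input has
no $\top$, and the runs of the samples have no row longer than five. The successor of the decoy is
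$\blank\top^5$, and later rows are shorter. So $\nu$ is the fourth site of the decoy. Its child has
the symbol $g(\blank\blank\blank\top)=\blank$. Hence $x\to y$ has exactly one midpoint, and its
label is $A^1_\blank$.
\end{proof}

\section{And now the colours return}\label{colours}

We first show that it suffices to control the paths which spell $w$. In a structure over $\Sigma$
with vertices $a,b$, a \emph{match} is a path from $a$ to $b$ spelling $w$.

\begin{lemma}\label{cover}
Let $\mathbb B$ be a finite structure over $\Sigma$ which has a match. Let $\chi$ map its vertices
to $\{0,1\}$, with $\chi(a)=0$ and $\chi(b)=1$. Suppose that, whenever a subpath of a match leads
from $x$ to $y$ and spells a word of a view $Q\in\Qs$, at least one of the following holds:
\begin{itemize}
\item[(B1)] $\chi(x)=\chi(y)$;
\item[(B2)] $Q$ is (V4), and both $c(x,y)$ and $\overline\rho c(x,y)$.
\end{itemize}
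Then there is a finite counterexample for $\Qs$ and $w$.
\end{lemma}

\begin{proof}
Let $\MM_0$ have the vertices $(x,i)$, for $x$ in $\mathbb B$ and $i\in\mathbb Z_{24}$. For each edge
of $\mathbb B$ from $x$ to $y$ and each $i$, add two edges with its label: a green one from $(x,i)$
to $(y,i+1)$, and a red one from $(x,i)$ to $(y,\,i+1+12(\chi(y)-\chi(x)))$. Given a path of length
$n$ from $x$ to $y$, its green lift adds $n$ to the second coordinate, and its red lift adds
$n+12(\chi(y)-\chi(x))$. So $a_0=(a,0)$ and $b_0=(b,|w|)$ are joined by $G(w)$ but not by $R(w)$.

Call a one-coloured path spelling a word of a view \emph{answered} if a path of the other colour,
with the same endpoints, spells a word of the same view. Lifts of subpaths of matches are answered.
In case (B1), the two lifts have the same endpoints. In case (B2), the two words have lengths $1$
and $13$, so in each colour their lifts add both $1$ and $13$ modulo $24$.

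We extend $\MM_0$ so that all other paths are answered too. For $I\subseteq\{0,\dots,|w|\}$ and a
word $z$, put
\[
Iz=\{i+|z| : i\in I,\ w_{i+1}\cdots w_{i+|z|}=z\},\qquad
zI=\{i : i+|z|\in I,\ w_{i+1}\cdots w_{i+|z|}=z\}.
\]
For a vertex $x$ of $\MM_0$, let $P(x)$ be the set of $i$ such that some path from $a_0$ to $x$
spells $w_1\cdots w_i$. Let $S(x)$ be the set of $i$ such that some path from $x$ to $b_0$ spells
$w_{i+1}\cdots w_{|w|}$. These paths are taken in $\MM_0$, and their colours are ignored. For each
pair of disjoint sets $I,J\subseteq\{0,\dots,|w|\}$, add a new vertex $x$ and put $P(x)=I$,
$S(x)=J$. For any vertices $x,y$, old or new, and any letter $s$, add new $s$-edges of both colours
from $x$ to $y$ if
\[
P(x)s\subseteq P(y),\qquad sS(y)\subseteq S(x),\qquad P(x)s\cap S(y)=\emptyset .
\]
Call the result $\MM_1$. The old edges satisfy the two inclusions as well. So every path of $\MM_1$
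spelling $z$ from $x$ to $y$ satisfies $P(x)z\subseteq P(y)$ and $zS(y)\subseteq S(x)$. Consider
such a path, with $z$ nonempty.

Suppose that $P(x)z\cap S(y)=\emptyset$. For each factorisation $z=z'z''$ into nonempty words, the
sets $P(x)z'$ and $z''S(y)$ are disjoint, so they define a new vertex. Through these vertices, new
edges spell $z$ from $x$ to $y$ in both colours.

Suppose that $P(x)z\cap S(y)\neq\emptyset$. By the inclusions, each edge of the path violates the
third condition, so it is old. By the definition of $P$ and $S$, the path is then a part of a path
of $\MM_0$ spelling $w$ from $a_0$ to $b_0$. So it projects to a subpath of a match.

Hence every one-coloured path of $\MM_1$ spelling a word of a view is answered. A path spelling $w$
from $a_0$ to $b_0$ falls under the second case, so it lies in $\MM_0$ and is not all red. Thus
$\MM_1$ is a finite counterexample.
\end{proof}

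\paragraph*{The structure $\mathbb B$.}
We imitate the nesting of boxes. A \emph{filling} is a network with a gadget assigned to each inner
vertex. A \emph{gadget} has five slots, each holding a filling. Let $\Void$ be the filling with no
inner vertex. For a gadget $U$, let $\Loop(U)$ have one inner vertex $v$, carrying $U$, and the arcs
$\iota\to o$, $\iota\to v$, $v\to v$ and $v\to o$. In a $\Loop$, two vertices are joined by an arc if
and only if they are joined by a path of length two. Define the following gadgets, in which each
slot not mentioned holds $\Void$.
\begin{itemize}
\item $K$ has $\Void$ in all slots.
\item $F$ has $\Loop(K)$ in slots $1,3,5$.
\item $T_\sigma$, for $\sigma\in\{2,4\}^*$, has $\Loop(F)$ in slots $1,3,5$. If $\sigma=i\sigma'$, it
also has $\Loop(T_{\sigma'})$ in slot $i$.
\item $U_*$ has $\Loop(F)$ in slots $1,3$. In slot $5$ it has the network $\mathbb N$ of
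Lemma~\ref{network}, with $T_\lambda$ at each vertex labelled $\lambda$ and $T_\varepsilon$ at each
unlabelled inner vertex.
\end{itemize}

We obtain $\mathbb B$ by expanding $\Loop(U_*)$ recursively, with source $a$ and sink $b$. Each
occurrence of a gadget becomes six disjoint new edges, labelled $\dg0,\dots,\dg5$. The filling in its
slot $i$ is expanded with the head of edge $i-1$ as source and the tail of edge $i$ as sink. Each arc
becomes a $c$-edge. It enters a gadget at the tail of its edge $\dg0$, and leaves a gadget from the
head of its edge $\dg5$. The structure $\mathbb B$ is finite.

Let $\chi=0$ at $a$, at the heads of all digit edges, and at the sink of each slot $2$ or $4$ which
holds $\Void$. Let $\chi=1$ elsewhere.

Say that a gadget \emph{reads} a box if, for each $i$, the filling in slot $i$ has a path from source
to sink whose successive gadgets read the boxes in slot $i$ of the box. By induction on nesting, a
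match is the same thing as a path through $\Loop(U_*)$ together with a reading of each box of the
list $\rho\rho\rho D$. Every gadget reads $\rho$. So a path of length two in a filling gives a path
spelling $\overline\rho c$. Also, $T_\sigma$ reads $\bx(\sigma')$ if and only if $\sigma'$ is a prefix
of $\sigma$. In particular, the gadget at a vertex of $\mathbb N$ reads $\code\lambda$ if and only if
the vertex has label $\lambda$.

\begin{lemma}\label{final}
$\mathbb B$ and $\chi$ satisfy the assumptions of Lemma~\ref{cover}.
\end{lemma}

\begin{proof}
\emph{A match exists.} Each word visited by the tour is spelt by a path from $\iota$ to $o$ in
$\mathbb N$. This is true of $\varepsilon$. It is preserved by insertions because of (N1) and (N2),
and by deletions because of (N2). The gadget $T_\lambda$ reads every intermediate box of the programs
which build or remove $\code\lambda$. So, for a step $(p,\lambda,q)$, a path spelling $p\lambda q$
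lets $U_*$ read all the cells of this step. Hence $U_*$ reads every $C_j$, including $\rho$, and
there is a match.

\medskip\noindent\emph{Three properties of an arbitrary match.}
Slot $5$ of a cell contains codes of labels and at most one other box. If such a box is present, it
stands between $\code p$ and $\code q$, where $(p,\lambda,q)$ is the step being executed. The match
then crosses $\mathbb N$ along a path which fits this step, at the vertex reading that box. By (N2)
we obtain the first two of the following properties.
\begin{itemize}
\item[(a)] If the match reads a bare box at a vertex of $\mathbb N$, then an arc joins the previous
and the next vertex of its path through $\mathbb N$.
\item[(b)] Let $i\in\{2,4\}$. If the match reads a box with nonempty slot $i-1$, then it does so in
a gadget of the form $T_{i\sigma}$.
\item[(c)] The match never enters a gadget $K$.
\end{itemize}
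For (b), note that this slot contains a flag. So the step is an insertion, its program is processing
an occurrence of $i$ in $\lambda$, and the box in question is the current one. By (N2), the whole box
under construction is read by $T_\lambda$. The current box is therefore read by $T_{i\sigma}$, where
$i\sigma$ is the suffix of $\lambda$ starting at this occurrence. For (c), note that $K$ occurs only
inside $F$. In $\rho\rho\rho D$ only the outermost boxes can have a nonempty slot $5$. So $F$ reads
only flags, and flags are bare.

\medskip\noindent\emph{The views.} Consider a subpath of a match which spells a word of a view.
\begin{itemize}
\item[(V1)] It starts at $a$ or at the head of a digit edge, and ends at the head of a digit edge. So
$\chi=0$ at both ends.
\item[(V2)] It starts at the tail of an edge $\dg0,\dg1,\dg3$ or $\dg5$, where $\chi=1$. It ends with a
$c$-edge. So it could end with $\chi=0$ only by crossing a $\Void$ in a slot $i\in\{2,4\}$. Its last
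digit would then be $i-1$, and the view would be $\dg5c\dg1c$ or $\dg5c\dg3c$. The box being read
would have a nonempty slot $i-1$. By (b), slot $i$ of the gadget does not hold $\Void$, a
contradiction. So $\chi=1$ at both ends.
\item[(V3)] The subpath $\dg2c\dg0$ shows that the box being read has a nonempty slot $3$. By (b), the
gadget is some $T_{4\sigma}$, whose slot $2$ holds $\Void$. So $\chi=0$ at both ends.
\item[(V4)] By (c), a $c$-edge of the match is an arc of a $\Loop$, of $\mathbb N$, or of a $\Void$ in
slot $2$ or $4$. In the first two cases it has a midpoint, which gives (B2). In the third case
$\chi=0$ at both ends. A subpath $\overline\rho c$ reads a bare box at an inner vertex of a $\Loop$ or
of $\mathbb N$. It has a parallel $c$-edge, by the definition of $\Loop$ or by (a). This gives (B2).
\qedhere
\end{itemize}
\end{proof}

Lemmas~\ref{redgreen}, \ref{cover} and~\ref{final} prove Lemma~\ref{mainlemma}(ii). The proof of
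Theorem~\ref{main} is complete.

\section{Two letters suffice, and one union is needed}\label{last}

\begin{proof}[Proof of Theorem~\ref{binary}]
For $1\le i\le7$, encode the $i$-th letter of $\Sigma$ by the word
$\mathtt{xx}\,\mathtt y^i\,\mathtt x\,\mathtt y^{8-i}$. Apply this encoding to $\Qs$ and to the query.
We show that it preserves the existence of counterexamples, and of finite ones, in both directions.

Given a counterexample for the encoded instance, interpret each letter of $\Sigma$, in each colour,
as the relation defined by its code. This gives a counterexample for the original instance.

Conversely, given a counterexample for the original instance, replace each edge with a path of the
same colour which spells its code and has new inner vertices. All the codes have the same length,
and $\mathtt{xx}$ occurs in a concatenation of codes only at the beginning of a code. So a path
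spelling the code of a nonempty word starts at an original vertex and consists of whole replaced
edges. Hence the encoded views and query define the same relations as before.
\end{proof}

\begin{observation}\label{nounion}
If all the views in $\mathcal Q$ are path queries, then $\mathcal Q$ (finitely) determines a finite
language $Q_0$ if and only if it (finitely) determines each word of $Q_0$. So this case is decidable
by \cite{A11}.
\end{observation}

\begin{proof}
The ``if'' direction is immediate. For the other, take a counterexample for some word $z\in Q_0$.
Form its direct product with the path $0,1,\dots,|z|$ which spells $z$ in both colours. Path queries
are evaluated coordinatewise in a product, so the green and the red views still agree. Every path
from $(a,0)$ to $(b,|z|)$ spells $z$. There is a green such path and no red one. So the product is a
counterexample for $Q_0$, and it is finite if the original one was.
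\end{proof}

\begin{thebibliography}{CGLV02}

\bibitem[A11]{A11}
F.~N. Afrati. Determinacy and query rewriting for conjunctive queries and views.
\emph{Theoretical Computer Science} 412(11):1005--1021, 2011.

\bibitem[CGLV02]{CGLV02}
D.~Calvanese, G.~De~Giacomo, M.~Lenzerini and M.~Y. Vardi. Lossless regular views.
\emph{Proc.\ PODS}, 2002.

\bibitem[F17]{F17}
N.~Francis. Asymptotic determinacy of path queries using union-of-paths views.
\emph{Theory of Computing Systems} 61(1):156--190, 2017.

\bibitem[F26]{F26}
N.~Francis. View-based query determinacy for walk-based semantics.
\emph{Proc.\ ICDT}, LIPIcs 365, article 22, 2026.

\bibitem[GM15]{GM15}
T.~Gogacz and J.~Marcinkowski. The hunt for a red spider: conjunctive query determinacy is
undecidable. \emph{Proc.\ LICS}, 281--292, 2015.

\bibitem[GM16]{GM16}
T.~Gogacz and J.~Marcinkowski. Red spider meets a rainworm: conjunctive query finite determinacy is
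undecidable. \emph{Proc.\ PODS}, 2016.

\bibitem[GMO18]{GMO18}
G.~G{\l}uch, J.~Marcinkowski and P.~Ostropolski-Nalewaja. Can one escape red chains? Regular path
queries determinacy is undecidable. \emph{Proc.\ LICS}, 492--501, 2018.

\bibitem[GMO19]{GMO19}
G.~G{\l}uch, J.~Marcinkowski and P.~Ostropolski-Nalewaja. The first order truth behind undecidability
of regular path queries determinacy. \emph{Proc.\ ICDT}, LIPIcs 127, 15:1--15:18, 2019.
arXiv:1808.07767.

\bibitem[KMO22]{KMO22}
J.~Kwiecie\'n, J.~Marcinkowski and P.~Ostropolski-Nalewaja. Determinacy of real conjunctive queries.
The Boolean case. \emph{Proc.\ PODS}, 2022. arXiv:2112.12742.

\bibitem[KT96]{KT96}
L.~Kari and G.~Thierrin. Contextual insertions/deletions and computability.
\emph{Information and Computation} 131(1):47--61, 1996.

\bibitem[NSV10]{NSV10}
A.~Nash, L.~Segoufin and V.~Vianu. Views and queries: determinacy and rewriting.
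\emph{ACM Transactions on Database Systems} 35(3), 2010.

\bibitem[R87]{R87}
H.~Rogers, Jr. \emph{Theory of Recursive Functions and Effective Computability}. MIT Press, 1987.

\end{thebibliography}
\end{document}
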